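# Strong NP-Hardness of Nonconvex G-Norm Signal Decomposition in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting a 1D signal into a piecewise-constant cartoon, a smooth trend and an oscillation leads to nonconvex optimization problems. The classical 1D jump models can be solved exactly by dynamic programming. We prove that the G-norm decomposition model of Girometti, Huska, Lanza and Morigi is instead NP-hard to minimize globally. This holds for every fixed choice of positive rational parameters, for periodic, reflective and anti-reflective boundary conditions, and for signals with $N$ samples of $O(\log N)$ bits. Under anti-reflective conditions, it is even NP-hard to tell whether the optimal cartoon is zero or is almost the whole signal. On these instances the convex predictor returns a local minimizer of the nonconvex model, and deciding whether it is global is coNP-hard. We also prove NP-hardness of the least-squares jump-plus-trend model when the signal and the smoothing weight are inputs written in binary. All results are worst-case statements about minimizers, not about approximating the optimal value.

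**Keywords** Nonconvex optimization · Signal decomposition · Predictor–corrector · G-norm · Computational complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q17 · 94A12

## 1 Introduction

Measured signals often superpose abrupt level changes, a slow drift and fast oscillations. Variational methods separate these parts by assigning an energy to each of them. The energy of the level changes is usually nonconvex, so that large jumps are not shrunk.

In this work we study the model of Girometti, Huska, Lanza and Morigi [10]. It decomposes $f\in\mathbb R^N$ as $f=c+s+o$, with $o=\mathrm D^Tg$, by minimizing

$$
\mathcal J(c,g)=\sum_{i=1}^N\psi\big((\mathrm Dc)_i\big)+\frac{\gamma}{2}\big\|\mathrm H(f-c-\mathrm D^Tg)\big\|_2^2+\|g\|_\infty,
\qquad \sum_{i=1}^N c_i=0. \tag{1}
$$

Here $\mathrm D$ and $\mathrm H$ are first- and second-order difference matrices, and the last term represents Meyer's G-norm [12] of $o$. The function $\psi$ is a minimax concave (MC) penalty with nonconvexity parameter $a$.

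The strategy of [10] first solves the convex problem with $a=0$, the *predictor*. Its solution initializes an iterative method for $a>0$, the *corrector*, with the aim of reaching a good local minimizer and possibly a global one. This raises the question of whether any efficient predictor can be guaranteed to land near a global minimizer.

There is reason to hope so, since the 1D Potts and Mumford–Shah models are solvable in polynomial time. In those models, however, a jump makes its two sides independent. In (1) a jump releases the level of the signal, while the slope of the trend passes through it. We show that this slope can add up the numbers of a partition problem.

Our contributions are the following:

- strong NP-hardness of (1) for all fixed positive rational parameters and all three boundary conditions of [10], with the signal as the only input (Theorem 3.1);
- under anti-reflective conditions, NP-hardness of distinguishing an optimal cartoon $\widehat c=0$ from $\widehat c\approx f$ (Theorem 3.2);
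- under the same conditions, hardness of predicting $\widehat c$ within $\vartheta\|f\|_2$ for any fixed $\vartheta<1/2$, and of certifying the predictor's output (Corollary 3.1);
- NP-hardness of the least-squares variant, with the smoothing weight as part of the input (Theorem 7.1).

The main results are stated in Sect. 3 and proved in Sects. 4–6. The least-squares variant is treated in Sect. 7. Three proofs are deferred to the Appendix.

## 2 Related Works on the Complexity of Signal Decomposition

Nonconvex additive decompositions are computed by local methods in the JOT model [4], in the framework of Meyers and Boyd [13], and in [10]. Starting from a convex surrogate goes back to graduated nonconvexity [3]. To our knowledge, the complexity of global minimization had not been determined for (1) or for its least-squares variant.

Exact polynomial algorithms are known when jumps decouple the segments. Examples are the Potts model [8], higher-order Mumford–Shah models [14] and smoothing splines with discontinuities [15]. The Mumford–Shah and Potts problems become NP-hard when an arbitrary measurement matrix is part of the input [1, 16].

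The closest hardness results concern sparse quadratic programs. Bienstock and Chen [2] prove weak NP-hardness for problems of bounded width with indicator variables. Fattahi and Gómez [7] obtain NP-hardness with indicators at bandwidth two. Del Pia and Khajavirad [6] prove strong NP-hardness of box-constrained quadratic programming at treewidth two. In these problems the coefficient matrices belong to the input. In (1) the stencils and weights are fixed, so the instance must be encoded in the signal alone.

We use two known ideas. Viewing a G-norm bound as a tube around the integrated signal is familiar from taut strings [5]. Encoding equations by reciprocals of small primes, to obtain strong hardness of a partition problem, is due to Wojtczak [17].

## 3 Decomposition Model and Main Results

We have $(\mathrm Dx)_i=x_{i+1}-x_i$ for $i<N$, and $(\mathrm Hx)_i=x_{i-1}-2x_i+x_{i+1}$ for $1<i<N$. As in [10], the remaining rows depend on the boundary conditions:

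- *periodic:* indices are taken modulo $N$;
- *reflective:* $(\mathrm Dx)_N=0$, $(\mathrm Hx)_1=x_2-x_1$ and $(\mathrm Hx)_N=x_{N-1}-x_N$;
- *anti-reflective:* $(\mathrm Dx)_N=(\mathrm Dx)_{N-1}$ and $(\mathrm Hx)_1=(\mathrm Hx)_N=0$.

Adding a constant to $c$ or $f$ does not change $\mathcal J$. We therefore ignore the constraint $\sum c_i=0$ when constructing decompositions.

**Definition 3.1** (*saturating penalty*) An even function $\psi:\mathbb R\to\mathbb R_+$ with $\psi(0)=0$ is *saturating* if, for some $T>0$ and rational $\lambda>0$,

$$
\psi(t)\ge\lambda|t|/T\quad\text{for }|t|\le T,\qquad \psi(t)=\lambda\quad\text{for }|t|\ge T.
$$

The MC penalty equals $\gamma_1(|t|-at^2/2)$ for $|t|\le1/a$ and is constant beyond. For rational $\gamma_1,a>0$ it is saturating, with $T=1/a$ and $\lambda=\gamma_1/(2a)$. Its predictor uses $\gamma_1|t|$ instead. The Potts, capped-$\ell_1$ and SCAD penalties with rational parameters are also saturating.

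A family of signals is *short* if each signal can be written with a common denominator so that this denominator and all numerators are bounded by a fixed polynomial in $N$. Hardness for short signals is strong NP-hardness.

We reduce from the NP-complete problem Set Splitting [9, SP4]. Given triples of elements, with repetitions allowed, it asks for a two-colouring of the elements with no monochromatic triple.

**Theorem 3.1** *Fix a saturating penalty, a rational $\gamma>0$ and any of the three boundary conditions. Computing a global minimizer of (1) is NP-hard for short signals. It remains NP-hard to compute any $\widetilde c$ such that*

$$
\|\widetilde c-\widehat c\|_\infty\le\|f\|_\infty/200
$$

*for some global minimizer $(\widehat c,\widehat g)$.*

The predictor is a convex quadratic program, hence solvable in polynomial time [11]. Unless $\mathrm P=\mathrm{NP}$, the value $a=0$ is thus the only rational value for which the model of [10] is polynomially solvable.

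The next theorem shows that the difficulty affects the decomposition as a whole.

**Theorem 3.2** *Fix a saturating penalty, a rational $\gamma>0$, a number $\varepsilon\in(0,1)$ and anti-reflective boundary conditions. There is a polynomial-time map from instances of Set Splitting to short, nonzero, zero-mean signals $f$ for which (1) has global minimizers and the following hold.*

1. *If the instance is unsolvable, every global minimizer has $\widehat c=0$.*
2. *If it is solvable, the cartoon of every global minimizer has at least $N^{1-\varepsilon}$ jumps and satisfies $\|\widehat c-f\|_p\le\varepsilon\|f\|_p$ for all $1\le p\le\infty$.*
3. *For the MC penalty, in both cases every minimizer of the predictor has $c=0$ and is a local minimizer of $\mathcal J$.*

**Corollary 3.1** *Consider the MC model with fixed positive rational parameters, anti-reflective conditions and short signals. For every fixed $\vartheta<1/2$, it is NP-hard to compute a vector within Euclidean distance $\vartheta\|f\|_2$ of an optimal cartoon. It is coNP-hard to decide whether a given minimizer of the predictor is a global minimizer of $\mathcal J$, even when it is known to be a local one.*

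*Proof* Take $\varepsilon<1/2-\vartheta$. The norm of such a vector is below $\|f\|_2/2$ in case 1 and above it in case 2. By statement 3, the predictor's minimizers minimize $\mathcal J$ among the pairs with $c=0$. They are therefore global minimizers exactly in case 1. □

Throughout Sects. 4–6, implied constants may depend on $\psi$, $\gamma$ and $\varepsilon$. Instances are assumed sufficiently large, which can be arranged by repeating triples.

## 4 Model Reformulation and Analysis

Let $y,z,w$ be the forward differences of $f,c,s$. We call their indices *sites*, and put

$$
r_i=w_{i+1}-w_i=(\mathrm Hs)_{i+1},\qquad \tau=\|g\|_\infty,\qquad \Delta g_i=g_{i-1}-2g_i+g_{i+1}.
$$

The value $r_i$ belongs to the *link* between sites $i$ and $i+1$. A *jump* is a site with $|z_i|\ge T$. We write $\mathbf e_x$ for the unit sequence at $x$. For all three boundary conditions,

$$
z_i+w_i=y_i+\Delta g_i,\qquad 2\le i\le N-3. \tag{2}
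$$

If $g_N=0$ and we set $g_0=0$, then $(\mathrm D^Tg)_i=g_{i-1}-g_i$ for every $i$.

### 4.1 Local Lower Bounds

A *window* is an interval $I\subset[2,N-3]$ of sites. Its links are those joining two of its sites. For $\eta$ supported in $I$, summation by parts in (2) gives

$$
\langle\eta,z+w\rangle=\langle\eta,y\rangle-\tau\|\Delta\eta\|_1+S,
\qquad
S:=\sum_x\big(\tau|\Delta\eta_x|+g_x\Delta\eta_x\big). \tag{3}
$$

Every summand of $S$ is nonnegative.

If $\sum\eta_x=0$, its *primitive* $B_x=\sum_{j>x}\eta_j$ is supported on the links of $I$, and $\langle\eta,w\rangle=\langle B,r\rangle$. We call such an $\eta$ a *test of level $\tau_*$ and weight $\theta>0$* if

$$
\langle\eta,y\rangle=\tau_*\|\Delta\eta\|_1+\theta\|B\|_2^2,
\qquad \gamma\theta\|\eta\|_\infty\le\frac{\lambda}{2T}. \tag{4}
$$

Its *mass*, *energy* and *excess* are

$$
\mu=\gamma\theta\|\Delta\eta\|_1,\qquad
E=\frac\gamma2\theta^2\|B\|_2^2,\qquad
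X_I=\sum_{x\in I}\psi(z_x)+\frac\gamma2\|r\|_I^2+\mu(\tau-\tau_*)-E,
$$

where $\|\cdot\|_I$ is the Euclidean norm on the links of $I$. We will use disjoint windows whose masses sum to one, thereby distributing the global term $\tau$ among them.

**Lemma 4.1** *If $I$ contains $k$ jumps and the test $\eta$ vanishes at each of them, then*

$$
X_I\ge k\lambda+\frac12\sum_{x\in I,\ |z_x|<T}\psi(z_x)+\frac\gamma2\|r-\theta B\|_I^2+\gamma\theta S. \tag{5}
$$

*Proof* Expanding the square and using (3) and (4), we obtain

$$
X_I=\sum_{x\in I}\psi(z_x)-\gamma\theta\langle\eta,z\rangle+\frac\gamma2\|r-\theta B\|_I^2+\gamma\theta S.
$$

At a site that is not a jump, $\gamma\theta|\eta_xz_x|\le\psi(z_x)/2$. □

### 4.2 Switches and Clamps

Let $\nu$ be a large integer, to be chosen in Sect. 5, and set

$$
\tau_0=\nu^8,\qquad Q=\nu^{16},\qquad m=\lceil1/\lambda\rceil\tau_0.
$$

We define two kinds of cells by prescribing $y$ in local coordinates.

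A **switch** contains a jump that can sit at either of two adjacent sites. Its parameters are an integer $3\le q\le\nu$ and a number $0<\beta\le\nu/Q$. Its sites are $I=\{1-q,\dots,q\}$. Put

$$
h=\lfloor\tau_0/q\rfloor,\qquad K=2(q+1)h\in[2\tau_0,3\tau_0].
$$

Define $G$ on $\{-q,\dots,q+1\}$ by

$$
\begin{aligned}
&G_{-q}=G_1=\tau_0,\qquad G_{-1}=G_q=-\tau_0,\qquad G_{1-x}=0\quad(3\le x\le q-1),\\
&G_x-G_{1-x}=h(q+2-2x)\quad(1\le x\le q+1).
\end{aligned}\tag{6}
$$

These conditions determine $G$, and $|G_x|\le\tau_0-h$ for $x\notin\{\pm1,\pm q\}$. The data of the switch are

$$
y=K\mathbf e_0-\Delta G-\beta(\mathbf e_{1-q}+\mathbf e_q)\quad\text{on }I. \tag{7}
$$

By (6), the second difference of $G_x-G_{1-x}$ is $K(\mathbf e_0-\mathbf e_1)$. Hence $y_x=y_{1-x}$.

Let $\eta^+_x=\operatorname{sign}(x)(q-|x|)_+$ and $\eta^-_x=\eta^+_{1-x}$. Then $\eta^+_0=\eta^-_1=0$, and

$$
\Delta\eta^+=-\mathbf e_{-q}+q\mathbf e_{-1}-q\mathbf e_1+\mathbf e_q,
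\qquad \langle\eta^\pm,y\rangle=2(q+1)\tau_0+\beta.
$$

The nonzero entries of the primitive $B^\pm$ are $\pm\binom j2$ for $2\le j\le q$, each occurring twice. Thus

$$
\sum_xB^\pm_x=\pm\frac{q^3-q}{3},\qquad
\Lambda_q:=\|B^\pm\|_2^2=\frac{(q^3-q)(3q^2-2)}{30}.
$$

Both $\eta^\pm$ are tests of level $\tau_0$ and weight $\theta=\beta/\Lambda_q$, and

$$
\mu=\frac{2\gamma(q+1)\beta}{\Lambda_q},\qquad
E=\frac{\gamma\beta^2}{2\Lambda_q},\qquad
\sum_x\theta B_x^\pm=\pm\frac{10\beta}{3q^2-2}. \tag{8}
$$

So the two choices $r=\theta B^\pm$ cost the same, but change the slope of the trend in opposite directions.

**Lemma 4.2** *A switch has the following properties.*

1. *Suppose that $|w|\le\nu^2/Q$ on $I$ and $\langle\eta^\sigma,w\rangle=\beta$ for a sign $\sigma$. Then (2) can be satisfied on $I$ with $|g|\le\tau_0$ and with $z$ zero except for one jump.*
2. *If a decomposition has $\tau\le\tau_0+\nu^5$ and $|w|\le\nu^5$ on $I$, then $I$ contains a jump. If there is exactly one, it is at site $0$ or $1$, and there $z\ge\tau_0/2$.*

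A **clamp** fixes both $\tau$ and the slope. It has a small parameter $b>0$ and sites $1,\dots,6m-1$. Its data are

$$
y_x=4(-1)^x\tau_0+\bar w_x,\qquad
\bar w_x=\begin{cases}b,&x\equiv2,3,4\pmod 6,\\0,&\text{otherwise.}\end{cases}
$$

Equation (2) holds on the clamp with $z=0$, $w=\bar w$ and $g_x=(-1)^x\tau_0$.

The clamp carries $2m$ disjoint two-site windows, with tests $\mathbf e_{6j+2}-\mathbf e_{6j+1}$ and $\mathbf e_{6j+4}-\mathbf e_{6j+5}$ for $0\le j<m$. Each has level $\tau_0$, weight $b$, mass $8\gamma b$ and energy $\gamma b^2/2$.

## 5 Encoding Set Splitting in a Signal

### 5.1 A Partition Problem with Small Denominators

Introduce a sign for each position in each triple, and one auxiliary sign per triple. Let $n$ be the number of signs. Require the four signs of each triple to sum to zero, and consecutive occurrences of the same element to have equal signs.

This gives a system $A\sigma=0$, with $\sigma\in\{\pm1\}^n$, which is solvable exactly when the instance is. The matrix $A$ has at most $n$ rows and entries in $\{0,\pm1\}$. Each row has at most four nonzero entries, and each column has between one and three.

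Let $\pi_1<\dots<\pi_{4n}$ be the first primes congruent to $1$ modulo $24$. They are $O(n\log n)$ by the prime number theorem for arithmetic progressions. Put

$$
\alpha_i=\sum_j\frac{A_{ji}}{\pi_j},\qquad
\Pi_0=\prod_{j\le n}\pi_j,\qquad
\Pi=\prod_{j>n}\pi_j\ge\Pi_0^3.
$$

Each $\alpha_i$ is nonzero, and after negating columns of $A$ we may assume $\alpha_i>0$. Since $|(A\sigma)_j|\le4<\pi_j$, multiplying by $\Pi_0$ and reducing modulo each prime shows that

$$
\sum_i\sigma_i\alpha_i=0\iff A\sigma=0. \tag{9}
$$

Any nonzero value of this sum has modulus at least $1/\Pi_0$.

Both $2$ and $3$ are quadratic residues modulo each $\pi_j$. By the Chinese remainder theorem, we can find polynomially bounded integers $q_1,\dots,q_{4n}\ge3$ with the following properties, and we define integers $k_i,t_i$ from them.

- For $i\le n$, the denominator of $\alpha_i$ divides $3q_i^2-2$. Set $k_i=\alpha_i(3q_i^2-2)$ and $t_i=0$.
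- For $i>n$, the prime $\pi_i$ divides $3q_i^2-2$, and hence $\Lambda_{q_i}$. Set $k_i=0$ and $t_i=u_i\Lambda_{q_i}/\pi_i$, where the integers $0\le u_i<\pi_i$ satisfy $\sum_{i>n}u_i/\pi_i\equiv-1/\Pi\pmod1$.

For each $i\le n$, take an *active* switch with parameters $(q,\beta)=(q_i,4k_i/Q)$. By (8), it changes the slope by $\pm40\alpha_i/Q$.

We also take *idle pairs* of identical switches, which serve to keep all denominators small. For each $i\le4n$, take $j_i$ pairs with parameters $(q_i,1/Q)$ and $j_i'$ pairs with parameters $(q_i,2/Q)$. Here $0\le j_i,j_i'<\Lambda_{q_i}$ and

$$
j_i'\equiv t_i+k_i-4k_i^2,\qquad j_i\equiv-2k_i-2j_i'\pmod{\Lambda_{q_i}}.
$$

Summing over all switches with index $i$, we get

$$
\sum Q\beta=4k_i+2j_i+4j_i'\equiv0,\qquad
\sum(Q\beta)^2=16k_i^2+2j_i+8j_i'\equiv4t_i\pmod{\Lambda_{q_i}}. \tag{10}
$$

Let $\nu$ be the maximum of all $q_i$, all $4k_i$ and four times the number of switches. Then $n\le\nu\le n^{O(1)}$.

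### 5.2 The Core Signal

Arrange the cells in the order

$$
\text{clamp},\quad\text{active switches},\quad\text{clamp},\quad\text{idle pairs}.
$$

Insert two *wall* sites between consecutive cells and at both ends. At a wall set $y=\pm6\tau_0$, with sign opposite to the sum of the preceding entries, and positive if that sum is zero.

Partial sums within a cell have modulus at most $8\tau_0$. By induction, the running sum has modulus at most $14\tau_0$ everywhere, and at most $6\tau_0$ after each pair of walls.

The *core* consists of four copies of this sequence, with signs $+,-,-,+$. In the negative copies we negate the tests. Place the core on sites $5,\dots,\ell-5$, which defines $\ell=\Theta(\tau_0)$, and put $y=0$ elsewhere. The signal $f^{\rm c}\in\mathbb R^\ell$ with these differences and $f^{\rm c}_1=0$ vanishes near both ends, and

$$
\sum_if^{\rm c}_i=0,\qquad\|f^{\rm c}\|_\infty\le20\tau_0.
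$$

Let $\mu_{\rm s}$ and $E_{\rm s}$ be the total mass and energy of the switches in the core. By (8), both $\mu_{\rm s}\tau_0$ and $E_{\rm s}$ are $o(1)$. By (10),

$$
\mu_{\rm s}\in\frac\gamma Q\mathbb Z,\qquad
E_{\rm s}+\delta\in\frac{2\gamma}{Q^2}\mathbb Z,
\qquad\text{where }\delta:=\frac{8\gamma}{Q^2\Pi}. \tag{11}
$$

Choose $b=(1-\mu_{\rm s})/(128\gamma m)$. The masses of the switches and of the $16m$ clamp windows then sum to one. Define

$$
J_*=\tau_0+\lambda(\#\text{walls}+\#\text{switches})+8m\gamma b^2+E_{\rm s}=\tau_0+O(\nu).
$$

By (11), the signal $f^{\rm c}$ is short and $J_*+\delta$ has a polynomially bounded denominator, although $\delta$ is exponentially small. All these objects are computable in polynomial time.

Let $\mathcal J_{\rm c}$ denote $\tau$ plus the terms of (1) belonging to the sites and links of the core.

**Proposition 5.1**

1. *If the instance is solvable, $f^{\rm c}$ has a decomposition of cost $J_*$ in which $\tau=\tau_0$ and $c,s,g$ vanish near both ends.*
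2. *Consider any signal of length at least $\ell$ whose differences agree with those of $f^{\rm c}$ on the core, and any decomposition with $\mathcal J_{\rm c}\le J_*+\delta$. Then $\mathcal J_{\rm c}\ge J_*$, and $|w|\le\nu^5$ on the core. Each active switch of the first copy has exactly one jump, of height at least $\tau_0/2$, at local site $0$ or $1$. Setting $\sigma_i=+1$ or $-1$, respectively, solves $A\sigma=0$.*

*Proof of Theorem 3.1* Take $f=f^{\rm c}$. If the instance is solvable, the minimum of $\mathcal J$ is $J_*$, and statement 2 applies to every minimizer. The differences of $\widetilde c$ are within $\tau_0/5$ of those of $\widehat c$. Comparing them with $\tau_0/4$ therefore recovers a solution $\sigma$. If the instance is unsolvable, no output yields a solution. Checking $A\sigma=0$ thus decides the instance. □

## 6 Staircase or Ramp

A staircase can be read as a cartoon, or as a linear trend plus a sawtooth oscillation. We attach the core to a long staircase and balance these two readings so that the core decides between them. In this section the boundary conditions are anti-reflective.

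### 6.1 Construction

Let $\kappa=\max\{8,\lceil2/\varepsilon\rceil\}$, and put

$$
M=\ell^\kappa,\qquad x_k=3\ell+4\ell k\quad(0\le k\le3M),\qquad N=x_{3M}+3\ell.
$$

Define $\Gamma$ on $[0,N]$ by $\Gamma(0)=\Gamma(N)=0$ and $\Gamma(x_k)=1$, joining consecutive nodes by parabolas with second derivative $\ell^{-2}$. Then $|\Gamma|\le1$, with $\Gamma=-1$ midway between consecutive $x_k$, and $|\Gamma|\le49/72$ on $[0,2\ell]$. On the integers,

$$
\Delta\Gamma=\ell^{-2}-\sum_k\rho_k\mathbf e_{x_k},
\qquad \rho_0=\rho_{3M}=\frac{23}{6\ell},\qquad \rho_k=\frac4\ell\ \text{ otherwise}. \tag{12}
$$

Let $\eta$ be the odd sequence equal to $2x$ on $[0,\ell]$, to $3\ell-x$ on $[\ell,3\ell]$, and to zero beyond. For $0\le j<2M$ put

$$
\eta^j_x=(-1)^j\eta_{x-6\ell(j+1)},\qquad I_j=\{x:|x-6\ell(j+1)|<3\ell\}.
$$

The windows $I_j$ are disjoint, $\|\Delta\eta^j\|_1=8$, and $\langle\Delta\eta^j,\Gamma\rangle=-8$. Let $B^j$ be the primitive of $\eta^j$, so that $|B^j|=O(\ell^2)$. Set

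$$
\theta=\frac1{16\gamma M},\qquad E=\frac\gamma2\theta^2\|B^0\|_2^2,
$$

$$
J_0=J_*+\delta+\lambda(3M+1),\qquad \tau_1=J_0-2ME=(3+o(1))\lambda M,\qquad v=\tau_1/\ell^2.
$$

We need a small correction $d$ on $\{0,\dots,N\}$ satisfying

$$
\Delta d_{i+1}-\Delta d_i=\theta\sum_jB^j_i,\qquad d_0=d_N=0,\qquad\|d\|_\infty\le1. \tag{13}
$$

To construct it, continue the alternating translates $\theta B^j$ to all $j\in\mathbb Z$. Their sum $u$ satisfies $u_{x+6\ell}=-u_x$. Any such sequence is the forward difference of $-\frac12\sum_{i=x}^{x+6\ell-1}u_i$, which has the same antiperiodicity.

Apply this operation three times and shift the index to match (13). Keep the result on $[x_0-1,x_{3M}+1]$, and continue it with zero third differences. Finally subtract the affine interpolant of its values at $0$ and $N$. The outcome is $O(\theta\ell^7)=o(1)$, which proves (13).

Let $\widetilde d$ equal $d$ on $[2\ell,N]$ and zero elsewhere. Extend $f^{\rm c}$ by zero, and define

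$$
F_i=vi+\tau_1(\mathrm D^T\Gamma)_i,\qquad f=F+f^{\rm c}-\mathrm D^T\widetilde d. \tag{14}
$$

By (12), $F$ is a staircase with steps of height $\tau_1\rho_k$ at the sites $x_k$. By (11), $\tau_1$ has a polynomially bounded denominator. The sequences $\Gamma$, $d$ and $f^{\rm c}$ have polynomially bounded common denominators as well. Hence $f$ is short, and it remains so when its mean is subtracted.

### 6.2 Proof of Theorem 3.2

*Two decompositions.* Since $f^{\rm c}$ has zero sum, $f^{\rm c}=\mathrm D^TG^{\rm c}$ with $G^{\rm c}=O(\ell^2)$ supported in $[0,\ell]$. The *ramp decomposition* of (14) is

$$
c=0,\qquad s_i=vi-(\mathrm D^Td)_i,\qquad g=\tau_1\Gamma+G^{\rm c}+d-\widetilde d.
$$

It has $\|g\|_\infty=\tau_1$ and $r=\theta\sum_jB^j$, so it costs $\tau_1+2ME=J_0$. Inserting it in (3) shows that each $\eta^j$ is a test of level $\tau_1$, weight $\theta$ and mass $1/(2M)$.

If the instance is solvable, take the decomposition of Proposition 5.1, add $F$ to $c$, and subtract $\widetilde d$ from $g$. This *staircase decomposition* costs $J_*+\lambda(3M+1)=J_0-\delta$.

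*Decompositions with $\tau>2\tau_1/5$.* Since the masses sum to one,

$$
\mathcal J\ge J_0+\sum_jX_{I_j}+\sum_{x\notin\bigcup I_j}\psi(z_x).
$$

If $I_j$ contains a jump, then

$$
X_{I_j}\ge\lambda-\frac{3\tau_1}{10M}-E=\frac{\lambda}{10}-o(1)>0.
$$

Otherwise Lemma 4.1 gives $X_{I_j}\ge\frac12\sum_{I_j}\psi(z_x)$. Therefore

$$
\tau>2\tau_1/5\quad\Longrightarrow\quad \mathcal J\ge J_0,\ \text{ with equality only if }c=0. \tag{15}
$$

*Decompositions with $\tau\le2\tau_1/5$ and $\mathcal J\le J_0$.* Here $\|r\|_2=O(M^{1/2})$. Let $\xi$ interpolate linearly the values $0,-\ell,2\ell,-\ell,0$ at the points $x_k+j\ell$, $-2\le j\le2$, and vanish elsewhere. Then $\sum\xi_x=0$ and $\|\Delta\xi\|_1=16$. By (3), (12) and (14),

$$
\langle\xi,z+w\rangle\ge\frac{23}{3}\tau_1-16-16\tau\ge\tau_1.
$$

If the window $|x-x_k|<2\ell$ contained no jump, the left side would be $O(\ell^2+\ell^{5/2}M^{1/2})=o(M)$, a contradiction. These $3M+1$ windows are disjoint and avoid the core. Subtracting the cost of one jump in each gives

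$$
\mathcal J_{\rm c}\le\mathcal J-\lambda(3M+1)\le J_*+\delta,\qquad \tau+\frac\gamma2\|r\|_2^2\le J_*+\delta=O(\ell). \tag{16}
$$

By Proposition 5.1, the instance is solvable and $\mathcal J\ge J_0-\delta$.

*Statements 1 and 2.* If the instance is unsolvable, the minimum is $J_0$, and (15) gives $\widehat c=0$.

If it is solvable, the minimum is $J_0-\delta$. Every minimizer then satisfies (16) and has at least $3M+1\ge N^{1-\varepsilon}$ jumps. Since $|w|\le\nu^5$ on the core,

$$
\|w\|_\infty\le\nu^5+\sqrt N\|r\|_2=O(\ell M^{1/2})=o(v).
$$

Now subtract the mean of $f$. Then $f$, $\widehat c$ and $o$ have zero mean, and hence so does $s$. Consequently

$$
\|f-\widehat c\|_\infty\le N\|w\|_\infty+3\tau=o(Nv).
$$

On the other hand, (14) differs from the ramp $vi$ by $O(\tau_1)=o(Nv)$. After centering, we thus have $N^{-1/p}\|f\|_p\ge N^{-1}\|f\|_1\ge Nv/5$. This proves statement 2.

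*Statement 3.* The predictor's objective is at least $\mathcal J$, and equals it when $c=0$. By (15), the ramp decomposition minimizes this objective on the open set $\tau>2\tau_1/5$, and every minimizer in that set has $c=0$.

By convexity, the ramp decomposition minimizes the predictor globally. Any other minimizer is joined to it by a segment of minimizers, so it also has $c=0$ and $\mathcal J=J_0$. Having no jumps, it must satisfy $\tau>2\tau_1/5$. By (15), it is a local minimizer of $\mathcal J$. □

## 7 Least-Squares Oscillatory Term

Hardness persists when the G-norm is replaced by a quadratic residual. Consider

$$
\min_{c,s\in\mathbb R^N}\ 4\,\#\{i<N:c_{i+1}\ne c_i\}+\gamma\sum_{i=2}^{N-1}(\Delta s_i)^2+\|f-c-s\|_2^2. \tag{17}
$$

This is the Hodrick–Prescott filter with level shifts, an instance of the framework of [13].

**Theorem 7.1** *Computing a global minimizer of (17) is NP-hard when $f$ and $\gamma>0$ are rational inputs written in binary.*

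The proof uses an exponentially large $\gamma$. It establishes neither strong hardness nor hardness for fixed $\gamma$.

## 8 Conclusions

For every fixed saturating penalty and rational smoothing weight, the G-norm decomposition of a 1D signal is strongly NP-hard. Under anti-reflective conditions, it is already hard to decide whether the optimal cartoon contains nothing or nearly everything. Unless $\mathrm P=\mathrm{NP}$, a guarantee that a polynomial-time predictor–corrector method finds a global minimizer therefore requires assumptions on the signal.

The constructed signals have polynomially growing amplitudes, and their competing decompositions have exponentially close costs. The results do not exclude efficient approximation of the optimal value, or efficient exact minimization for typical noisy data. We have not proved Theorem 3.2 for periodic or reflective conditions.

## Appendix

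### Proof of Lemma 4.2

*Statement 1.* By the symmetry $x\mapsto1-x$, we may assume $\sigma=+$. Put $u=w+\beta(\mathbf e_{1-q}+\mathbf e_q)$, so that $\langle\eta^+,u\rangle=0$.

Solve $\Delta U=u$ on $I$ with $U_{-q}=U_{-1}=0$, and set $V_x=U_x-U_1\max(x,0)$. Then $V$ vanishes at $-q$, $-1$ and $1$, and $\Delta V=u-U_1\mathbf e_0$. Hence also

$$
V_q=\langle\Delta\eta^+,V\rangle=\langle\eta^+,u-U_1\mathbf e_0\rangle=0.
$$

Both $U$ and $V$ are $O(q^3\nu^2/Q)=o(1)$. Since $|G|\le\tau_0-h$ away from $\pm1,\pm q$, the sequence $g=G+V$ satisfies $|g|\le\tau_0$. By (7), equation (2) holds with $z=(K-U_1)\mathbf e_0$.

*Statement 2.* Let $\zeta_0=q-1$, let $\zeta_x=2(q-x)$ for $1\le x\le q$, and let $\zeta=0$ elsewhere. Then

$$
\Delta\zeta=(q-1)\mathbf e_{-1}-(q+1)\mathbf e_1+2\mathbf e_q,\qquad
\langle\zeta,y\rangle=(q-1)K+2(q+1)\tau_0.
$$

The $\ell_1$-norms of $\zeta$ and $\eta^\pm$ are at most $\nu^2$. Applying (3) to these sequences, and bounding $w$ and the entries of $z$ that are not jumps, gives

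$$
\sum_{\text{jumps}}\zeta_xz_x\ge(q-1)K-O(\nu^7),\qquad
\sum_{\text{jumps}}\eta^\pm_xz_x\ge-O(\nu^7).
$$

As $K\ge2\nu^8$, there is a jump. Suppose it is unique, at $x$. Since $0\le\zeta\le2(q-1)$, the first inequality gives $z_x\ge\tau_0/2$. If $x\le-1$ then $\eta_x^+\le-1$, and if $x\ge2$ then $\eta_x^-\le-1$. Either case contradicts the second inequality. □

### Proof of Proposition 5.1

*Statement 1.* In the first copy, give the active switches signs solving $A\sigma=0$, and give the two switches of each idle pair opposite signs. Start from $w=0$. Put $r=\theta B$ on each window, using $B^\sigma$ on a switch of sign $\sigma$, and put $r=0$ on all other links.

By (8) and (9), $w=\bar w$ on both clamps, $w$ ends at zero, and $|w|\le\nu^2/Q$ on the switches. Choose $z$ and $g$ on the switches by Lemma 4.2. On the clamps choose $z=0$ and $g_x=(-1)^x\tau_0$. These choices also specify $g$ at the walls adjacent to each cell, without conflict. Set $g=0$ at the two outermost walls.

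At every wall define $z$ by (2). Then $|z|\ge2\tau_0-1\ge T$, so each wall costs $\lambda$.

Repeat this construction in the other three copies, with their signs, and put $z=w=g=0$ outside the core. The entries of $w$ sum to zero, so $s$ can be taken to vanish near both ends. Then $c=f^{\rm c}-s-\mathrm D^Tg$ does too. The boundary rows contribute nothing, and the cost is $J_*$.

*Statement 2.* Since the masses sum to one,

$$
\mathcal J_{\rm c}-J_*=\sum_{\text{clamp windows}}X_I+\sum_{\text{switches}}(X_I-\lambda)+\sum_{\text{walls}}\big(\psi(z_x)-\lambda\big)+R, \tag{18}
$$

where $R\ge0$ collects the costs of the remaining sites and links.

*Preliminary bounds.* The assumption $\mathcal J_{\rm c}\le J_*+\delta$ gives $\tau\le\tau_0+O(\nu)$. Using $\tau\ge0$, we bound the terms of (18) as follows.

- A wall contributes at least $-\lambda$.
- A switch contributes at least $\frac\gamma2\|r\|_I^2-\lambda-o(1)$.
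- A clamp window with a jump contributes at least $\lambda/2+\frac\gamma2\|r\|_I^2$, because $8\gamma b\tau_0\le\lambda/16$.
- A clamp window without a jump satisfies (5).

There are $O(\nu)$ walls and switches, and $mb^2=o(1)$. Hence $\|r\|_2^2=O(\nu)$ on the core, and only $O(\nu)$ clamp windows contain a jump.

Choose a clamp window without a jump in the first copy, with odd local site $x$ and even local site $x'$. By (2),

$$
w_x\le4(\tau-\tau_0)+T,\qquad w_{x'}\ge-4(\tau-\tau_0)-T.
$$

Since $|w_x-w_{x'}|=O(\sqrt\nu)$, both values are $O(\nu)$. The Cauchy–Schwarz inequality then gives

$$
|w|=O(\nu+\sqrt{\ell\nu})=O(\nu^{9/2})\le\nu^5
$$

throughout the core.

*Location of the jumps.* By (2), every wall is now a jump. By Lemma 4.2, every switch contains a jump. A switch with two or more jumps contributes at least $\lambda-o(1)$ to (18). A switch with exactly one has it at $0$ or $1$, so Lemma 4.1 applies with $\eta^+$ or $\eta^-$, respectively.

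All terms of (18) are therefore nonnegative. Thus $\mathcal J_{\rm c}\ge J_*$, and every term is at most $\delta$. In particular, each switch has exactly one jump and no clamp window has any.

*Recovery of a solution.* Call a quantity *negligible* if its modulus is at most $\nu^{O(1)}\sqrt\delta$. By (5) and (18), $r-\theta B$ is negligible on every window, and $r$ is negligible on the other links of the core. On a clamp window, $z$ and $S$ are negligible too.

Equation (3) for a clamp window reads

$$
\langle B,r\rangle+\langle\eta,z\rangle=b-8(\tau-\tau_0)+S,
$$

so $\tau-\tau_0$ is negligible. In the first copy, the bound on $S$ shows that $g_x-(-1)^x\tau_0$ is negligible on each clamp window and at its two neighbouring sites. By (2), $w$ is then negligible at the odd site of the window.

This applies to the last site of the first clamp and to the first site of the second clamp. Summing $r$ between these sites and using (8), we find that $\frac{40}{Q}\sum_i\sigma_i\alpha_i$ is negligible. Since $\delta=O(\Pi_0^{-3})$, $\Pi_0\ge2^n$ and $\nu=n^{O(1)}$,

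$$
\Big|\sum_i\sigma_i\alpha_i\Big|\le n^{O(1)}\Pi_0^{-3/2}<\Pi_0^{-1}.
$$

The sum is therefore zero, and (9) gives $A\sigma=0$. □

### Proof of Theorem 7.1

The notation is local to this proof. Given rationals $A_1,\dots,A_n\in[1,1.1]$ with $n\ge4$ and common denominator $d$, it is NP-hard to decide whether some signed sum of them vanishes. Indeed, from a Partition instance $(a_k)$ [9], take $d=10\sum a_k$, the numbers $1+a_k/d$, and equally many ones.

*The signal.* A *pair* of height $h$ is the block $(-h,h)$, and a *triple* of height $h$ is the block $(-2h,0,2h)$. A *unit* of height $h$ is a triple of height $h$ between two pairs of height $-h/2$.

Put $X=300n^2$ and use $m=4X$ blocks. Block $j$ has position $j-\frac12$. For $1\le k\le n$, let

$$
\xi_k=X+\tfrac12+(k-1)(20n+6).
$$

Group $k$ consists of two adjacent units whose triples have positions $m/2+\xi_k$ and $m/2+\xi_k+3$. Their heights are

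$$
h_{2k-1}=A_k(\xi_k+3)/X,\qquad h_{2k}=A_k\xi_k/X,
$$

and both lie in $[1,1.21]$. All other blocks are pairs of height zero. Finally, add $100mj^2$ to the samples of block $j$.

*Expansion of the cost.* Let $\epsilon=1/\gamma$, and let $L$ be double summation, a right inverse of the interior second-difference matrix. For a set $S$ of sites, let $P_S$ be the orthogonal projector whose kernel is spanned by the affine signals and the step signals with jumps in $S$. Put $e=P_Sf$.

Minimizing (17) with jumps allowed and charged on $S$ is a ridge regression. Its value is

$$
\begin{aligned}
V(S)&=4|S|+\langle e,(\mathrm I+\epsilon P_SLL^TP_S)^{-1}e\rangle\\
&=4|S|+\|e\|_2^2-\epsilon\|L^Te\|_2^2+\epsilon^2\|P_SLL^Te\|_2^2+O(N^C\epsilon^3),
\end{aligned}\tag{19}
$$

uniformly in $S$, for an absolute constant $C$.

*Order zero.* For $\sigma\in\{\pm1\}^{2n}$, let $S_\sigma$ consist of all block boundaries and one site in each triple. In triple $i$, this site follows the first sample if $\sigma_i=1$ and the second if $\sigma_i=-1$.

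The term $4|S|+\|e\|_2^2$ is the cost of the best fit by steps and a common slope $v$. For $S_\sigma$, a block of height $h$ has squared residual $(2h-v)^2/2$. The heights sum to zero, so $v=0$ is optimal. The cost is

$$
V_0=4(m-1)+\sum_i(4+3h_i^2)\le4(m-1)+17n,
$$

independently of $\sigma$.

We claim that every other set costs at least $V_0+0.8$. For any $v$, at most one boundary difference is within $50m$ of $v$. Omitting any other boundary costs at least $(50m)^2/2$, so we may assume that all those boundaries belong to $S$.

- If $|v|>0.1$, add the possibly missing boundary at a price of at most $4$. The pairs of height zero then show that the original cost is at least $4(m-2)+(m-6n)/200\ge V_0+0.8$.
- If $|v|\le0.1$, all boundaries belong to $S$. Splitting a pair, or splitting a triple twice, adds at least $4-2.52^2/2>0.8$. Leaving a triple unsplit adds at least $\frac32(1.9)^2-4>0.8$.

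This proves the claim.

*Orders one and two.* For $S_\sigma$, the vector $L^Te$ vanishes outside the units. On unit $i$ it equals

$$
\frac{h_i}{2}\,(0,1,1,\sigma_i,-1,-1,0),
$$

because the second difference of this sequence is $e$. Its norm does not depend on $\sigma$.

Each block has exactly one internal site outside $S_\sigma$. Let $W_j$ be the slope of $LL^Te$ at that site of block $j$, and let $Z$ be the centering projector on $\mathbb R^m$. Then

$$
\|P_{S_\sigma}LL^Te\|_2^2=\tfrac12\|ZW\|_2^2,\qquad W=W^0+\tfrac12\sum_i\sigma_ih_i\chi_i.
$$

Here $\chi_i$ equals $0$ before triple $i$, equals $\frac12$ at it, and equals $1$ after it. The vector $W^0$ equals $5h_i/4$ at triple $i$ and vanishes at the pairs. The coefficient of $\epsilon^2$ in (19) is thus

$$
\text{const}+\sum_il_i\sigma_i+\tfrac18\Phi(\sigma),\qquad
\Phi(\sigma)=\Big\|Z\sum_i\sigma_ih_i\chi_i\Big\|_2^2,
$$

where the $l_i$ are polynomially bounded and computable in polynomial time.

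Now add $\epsilon^2l_i/(2h_i)$ to the middle sample of triple $i$. Since $e=-\sigma_ih_i$ there, this cancels the linear terms. After enlarging $C$,

$$
V(S_\sigma)=\text{const}+\epsilon^2\Phi(\sigma)/8+O(N^C\epsilon^3). \tag{20}
$$

*Minimization of $\Phi$.* Suppose the two signs of some group agree. Then $\sum_i\sigma_ih_i\chi_i$ changes by at least $2$ between two constant stretches of $20n$ blocks, so $\Phi\ge40n$.

Otherwise write $\sigma_{2k-1}=-\sigma_{2k}=\omega_k$. The same vector has modulus at most $2$ on the $6n$ blocks of the groups, and at most $3.3n/X$ elsewhere. Hence $\Phi\le25n$, and minimizers have this second form.

For triples $i,j$ at positions $x<x'$, we have $\langle Z\chi_i,Z\chi_j\rangle=x(m-x')/m$. Within group $k$, the sums of $\sigma hx$ and of $\sigma h(m-x)$ both equal $6\omega_kA_k$. Therefore

$$
\Phi=\text{const}+\frac9X\Big(\sum_k\omega_kA_k\Big)^2.
$$

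A nonzero signed sum has modulus at least $1/d$. Choose $\epsilon=d^{-2}N^{-C'}$ with a sufficiently large absolute integer $C'$. By the gap at order zero and by (20), the jump set of every global minimizer gives a vanishing signed sum whenever one exists. The data $f$ and $\gamma$ have polynomial bit length. □
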